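\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Nor}{\mathcal N}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ea}{\varepsilon_{\mathrm a}}
\newcommand{\eb}{\varepsilon_{\mathrm b}}
\newcommand{\Pe}{P^{\mathrm e}}
\newcommand{\ua}{\underline\alpha}
\newcommand{\lmin}{\lambda_{\min}}
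\newcommand{\pitem}[1]{\par\noindent#1\ }
\newcommand{\runin}[1]{\par\smallskip\noindent\textbf{#1:}\ }

\title{\bf KL-Regularized Policy Iteration in the Adaptive Loop:\\ Stability and Convergence without Small Updates\\ or a Data Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
KL-regularized policy iteration (KLPI)~\cite{bhole} learns the linear quadratic regulator of an unknown plant by one policy improvement per sample, which sets both the next gain and the next probing covariance.
Its existing guarantee needs a stabilizing initial gain, small updates, a tuned initial preconditioner, and a lower bound on the signal-to-noise ratio of the data at all times.
We remove these conditions in three steps.
First, we show that KLPI implicitly maintains a Lyapunov matrix for its own switching closed loop.
Under a bound on the estimation error, KLPI is therefore stable for all forgetting factors and all initial preconditioners.
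With a forgetting factor $\alpha\in(0,1)$, its cost gap decays like $\alpha^{2t}$ on every plant, and without forgetting it decays like $t^{-2}$, in both cases up to a bias quadratic in the estimation error.
Second, we settle the open question of whether KLPI's probing produces the required signal-to-noise ratio: after $t_0$ informative offline samples, the requirement fails with probability of exactly exponential order in $t_0$.
Third, we add two safeguards that almost surely act only finitely often.
With them, KLPI stabilizes every stabilizable plant from every initial gain and converges to the optimal gain with probability one, with no condition on the online data and no prior bound on the plant.
The cost gap is $O(\log t/t)$ under constant probing, and a decaying probing schedule gives a pathwise regret of $O(\sqrt{T\log T})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

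The linear quadratic regulator (LQR) is the feedback gain $K^\star$ with the least average quadratic cost $C(K)$ on a noisy linear plant.
Given the plant and one stabilizing gain, it can be computed by policy iteration~\cite{hewer} or by policy-gradient steps~\cite{fazel}, and each iteration needs only Lyapunov equations.
Policy-gradient adaptive control (PGAC)~\cite{pgac} carries this idea to an unknown plant, by taking one step per sample on a least-squares estimate.
KL-regularized policy iteration (KLPI), introduced by Bhole et al.~\cite{bhole}, obtains such a step and the covariance of the probing from a single regularized policy improvement.
Its preconditioner sums past input Hessians with a forgetting factor $\alpha$, and $1-\alpha$ plays the role of a step size.

The main theorem on KLPI~\cite[Theorem~2]{bhole} gives a stable closed loop and linear convergence up to a bias of order $1/\SNR_t$, where $\SNR_t$ is the signal-to-noise ratio of the data.
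It assumes a stabilizing initial gain and three further conditions.
The updates must be small, the initial preconditioner must lie in a prescribed band, and $\SNR_t$ must stay above a threshold forever.
All three involve constants of the unknown plant.
The last one, called the data condition, is moreover a property of the very trajectory that the theorem is meant to describe.
Bhole et al.\ ask whether KLPI's probing implies the data condition, and which parameter schedules give sublinear regret.

This paper removes the conditions and addresses both questions.
It uses two observations.
Firstly, KLPI's gain minimizes a weighted average of past state-action values, and the minimum of this average is a Lyapunov function that \emph{can hardly increase from one sample to the next}, however far the gain moves.
Small updates are therefore unnecessary.
Secondly, if the probing is at least a vanishing fraction of the largest signal seen so far, then ordinary least squares is consistent \emph{even while the closed loop is unstable}.
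Identification can therefore be proved before stability, which makes the data condition unnecessary.

\runin{Related work}
Analyses of other methods with one update per sample also start from a stabilizing gain and assume informative data or a good initial estimate~\cite{pgac,deepo,sforni,song}.
Policy iteration is known to tolerate small evaluation errors~\cite{pang}, and the certainty-equivalent gain, which requires a Riccati equation, has a cost gap quadratic in the estimation error~\cite{mania}.
Given a stabilizing fallback gain, Wang and Janson~\cite{wang} derive exact asymptotics for certainty equivalence, and Lu and Mo~\cite{lumo} prove an almost sure regret of $O(\sqrt T\log^5T)$ with a safeguard that acts finitely often.
Almost sure optimality without a stabilizing gain is classical for weighted least squares with random regularization, which modifies the estimator to keep the estimated models uniformly controllable~\cite{guo,duncan} or stabilizable~\cite{liuzhao}.
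The scheme of this paper has no fallback gain, keeps ordinary least squares, and solves no Riccati equation.

Several ingredients of our proofs come from earlier work.
That KL regularization averages state-action values is shown in~\cite{vieillard}.
A Lyapunov argument with averaged values appears in~\cite{mflq}, for a method that holds each gain over a long phase.
Damped value iteration with expanding bounds avoids a stabilizing initial gain in~\cite{bian}.
Inputs that dominate the past signals identify unstable plants in dedicated experiments in~\cite{chenhazan,liu}.
Our least-squares bounds use the martingale small-ball method of~\cite{simchowitz} and the self-normalized inequality of~\cite{aps}.

\runin{Contributions}
(i) For unmodified KLPI, we remove the conditions on the update size and on the initial preconditioner. We also replace the plant-dependent rate by a sharp rate that depends only on the forgetting factors, and we square the bias (Theorem~\ref{thm:det}).
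(ii) For unmodified KLPI, we prove that the probability of ever violating the data condition is positive and exponentially small in the number of offline samples (Theorem~\ref{thm:data}).
(iii) With two safeguards, we prove almost sure stability and convergence on every stabilizable plant, from every initial gain and for all forgetting factors (Theorem~\ref{thm:global}). This is the main result.
(iv) Among regularly decaying probing schedules, we determine those for which the safeguarded scheme has sublinear pathwise regret (Corollary~\ref{cor:regret}).

\runin{Organization}
Section~\ref{sec:setting} recalls KLPI and its guarantee.
Section~\ref{sec:avg} constructs the Lyapunov matrix, and Section~\ref{sec:det} uses it to remove the small updates.
Section~\ref{sec:data} studies the data condition, Section~\ref{sec:global} removes it, and Section~\ref{sec:concl} concludes.

\runin{Notation}
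We use the Euclidean and spectral norms $\|\cdot\|$, the Loewner order $\preceq$, and $[u;x]$ for vertical stacking.
For a symmetric matrix $G$ acting on $[u;x]$ and a gain $K$, we write $G[K]:=[K;I]^\top G[K;I]$.
In almost sure statements, the constant in $O(\cdot)$ and the time from which the bound holds may be random.

\section{Adaptive LQR \& KLPI}\label{sec:setting}

This section fixes the model, states the KLPI recursion, and recalls the guarantee that we improve.

\runin{Plant and cost}
The plant is
\begin{equation}\label{eq:plant}
X_{t+1}=AX_t+BU_t+W_t=\Theta Z_t+W_t,\qquad \Theta:=[B\ A],\quad Z_t:=[U_t;X_t],
\end{equation}
with $X_t\in\mathbb R^n$, $U_t\in\mathbb R^m$, $d:=m+n$, and independent noises $W_t\sim\Nor(0,\Sigma_W)$, $\Sigma_W\succ0$.
Throughout, $(A,B)$ is only assumed stabilizable, whereas~\cite{bhole} assumes controllability.
The stage cost is $Z_t^\top\Lambda Z_t$ with $\Lambda:=\operatorname{diag}(R,Q)\succ0$, and $q:=\lmin(\Lambda)$.
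For a model $\Theta'=[B'\ A']$ and $P\succeq0$, let
\[
F(\Theta',P):=\Lambda+\Theta'^\top P\Theta'.
\]
If $A'+B'K$ is Schur, the cost matrix of $K$ on $\Theta'$ is the solution of the Lyapunov equation $P=F(\Theta',P)[K]$.
Let $\cS$ be the set of gains with $A_K:=A+BK$ Schur.
For $K\in\cS$, we write $P_K$ for the cost matrix on $\Theta$, and $C(K)=\Tr(P_K\Sigma_W)$ is the average cost.
The optimal gain $K^\star$ has cost matrix $P^\star$ and cost $C^\star$, and we set $S^\star:=R+B^\top P^\star B$ and $G^\star:=F(\Theta,P^\star)$.

\runin{Data}
Let $V_t:=\sum_{i<t}Z_iZ_i^\top$ and $\Xi_t:=\sum_{i<t}W_iZ_i^\top$.
As in~\cite{bhole}, the controller starts at time $t_0$ from offline data with $V_{t_0}\succ0$, so $t_0\ge2$.
We treat these data and $X_{t_0}$ as fixed.
The least-squares estimate is $\hat\Theta_t=[\hat B_t\ \hat A_t]=\Theta+\Xi_tV_t^{-1}$, so that
\begin{equation}\label{eq:snr}
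\eps_t:=\|\hat\Theta_t-\Theta\|\le1/\SNR_t,\qquad \SNR_t:=\lmin(V_t)/\|\Xi_t\|.
\end{equation}
For $t\ge t_0$ the input is $U_t=K_tX_t+\Omega_t$ with $\Omega_t=\Psi_t^{1/2}\xi_t$, where the $\xi_t\sim\Nor(0,I)$ are independent of each other and of the noise.
The gain $K_t$ and the probing covariance $\Psi_t\succ0$ are measurable with respect to $\cF_t:=\sigma(\xi_i,W_i:t_0\le i<t)$.

\runin{KLPI}
Fix $K_{t_0}$, a preconditioner $H_{t_0}\succ0$, forgetting factors $\alpha_t\in[0,1]$ and regularization weights $\tau_t>0$.
Given a matrix $\hat P_t\succeq0$, one policy improvement is
\begin{equation}\label{eq:klpi}
\begin{gathered}
\hat S_t:=R+\hat B_{t+1}^\top\hat P_t\hat B_{t+1},\qquad \hat E_t:=\hat S_tK_t+\hat B_{t+1}^\top\hat P_t\hat A_{t+1},\\
H_{t+1}=\alpha_tH_t+\hat S_t,\qquad K_{t+1}=K_t-H_{t+1}^{-1}\hat E_t,\qquad \Psi_t=\tfrac{\tau_t}2H_t^{-1}.
\end{gathered}
\end{equation}
Let $\Pe_t$ be the exact evaluation, that is, the cost matrix of $K_t$ on $\hat\Theta_{t+1}$.
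It exists only if $K_t$ stabilizes this estimate.
KLPI is~\eqref{eq:klpi} with $\hat P_t=\Pe_t$.
A constant factor $\alpha_t=\alpha\in(0,1]$ gives~\cite[Algorithm~1]{bhole}, and $\alpha_t=0$ gives Hewer's step~\cite{hewer} on the estimate.

\runin{The existing guarantee}
Following~\cite{cohen,pgac,bhole}, the gains are sequentially stable if there are constants $\nu_3\ge1\ge\nu_4>0$ and matrices $\cT_t\succ0$ with
\[
\|K_t\|,\|\cT_t\|\le\nu_3,\quad\|\cT_t^{-1}\|\le1,\quad\|\cT_t^{-1}A_{K_t}\cT_t\|\le1-\nu_4,\quad\|\cT_{t+1}^{-1}\cT_t\|\le1+\tfrac{\nu_4}2.
\]
These inequalities give
\begin{equation}\label{eq:onestate}
\|\cT_{t+1}^{-1}X_{t+1}\|\le\big(1-\tfrac{\nu_4}2\big)\|\cT_t^{-1}X_t\|+\|B\Omega_t+W_t\|,
\end{equation}
and hence
\begin{equation}\label{eq:state}
\|X_t\|\le\nu_3\big(1-\tfrac{\nu_4}2\big)^{t-t_0}\|X_{t_0}\|+\tfrac{2\nu_3}{\nu_4}\max_{t_0\le i<t}\|B\Omega_i+W_i\|.
\end{equation}
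Theorem~2 of~\cite{bhole} assumes $K_{t_0}\in\cS$, a constant $\alpha<1$, and
\pitem{(C1)} $1-\alpha\le\nu_2$,
\pitem{(C2)} $\SNR_t\ge\nu_1$ for all $t\ge t_0$,
\pitem{(C3)} $(1-\alpha)H_{t_0}$ lies between two prescribed multiples of the identity,
\par\noindent with constants that depend on the plant, the cost and $C(K_{t_0})$.
It concludes that the gains are sequentially stable and that
\begin{equation}\label{eq:old}
C(K_t)-C^\star\le q_\alpha^{t-t_0}\big(C(K_{t_0})-C^\star\big)+(1-\alpha)\nu_5\textstyle\sum_{i=t_0+1}^tq_\alpha^{t-i}\,\SNR_i^{-1},
\end{equation}
with a plant-dependent factor $q_\alpha\in[\frac{1+\alpha}2,1)$.

\section{The averaged state-action value}\label{sec:avg}

This section rewrites~\eqref{eq:klpi} as the minimization of one quadratic form, whose minimum will serve as a Lyapunov function.

\runin{Weights}
Let $w_{t_0}:=0$, $w_{t+1}:=\alpha_tw_t+1$, and
\[
a_t:=\frac1{w_{t+1}},\qquad\omega_{t,k}:=\frac{\alpha_{k+1}\cdots\alpha_{t-1}}{w_t}\quad(t_0\le k<t).
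\]
The weights $\omega_{t,k}$ are nondecreasing in $k$ and sum to one, and $\omega_{t+1,k}=(1-a_t)\omega_{t,k}$.
Moreover $a_{t_0}=1$, $1/t\le a_t\le1$, and $1-a_t\ge\alpha_t/2$ for $t>t_0$.

\runin{The average and its minimum}
The state-action value used at sample $t$ is the quadratic form of $\hat G_t:=F(\hat\Theta_{t+1},\hat P_t)$.
With $D_0:=[I\ \ {-K_{t_0}}]^\top H_{t_0}[I\ \ {-K_{t_0}}]$, define
\begin{align}
G_t&:=\alpha_{t_0}\omega_{t,t_0}D_0+\textstyle\sum_{k=t_0}^{t-1}\omega_{t,k}\hat G_k&&(t>t_0),\label{eq:G}\\
\Pi_{t+1}&:=(1-a_t)\Pi_t+a_t\big(\hat G_t[K_t]-\hat E_t^\top H_{t+1}^{-1}\hat E_t\big)&&(t\ge t_0).\label{eq:Pi}
\end{align}
Then $G_{t+1}=(1-a_t)G_t+a_t\hat G_t$ for $t>t_0$.
The initial value $\Pi_{t_0}$ has the coefficient zero in~\eqref{eq:Pi}.

\begin{proposition}[Averaged value]\label{prop:avg}
For arbitrary estimates and arbitrary $\hat P_k\succeq0$ in~\eqref{eq:klpi}, all $t>t_0$ and all $z=[u;x]$,
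\begin{equation}\label{eq:square}
z^\top G_tz=x^\top\Pi_tx+w_t^{-1}(u-K_tx)^\top H_t(u-K_tx).
\end{equation}
In particular, $\Lambda[K_t]\preceq\Pi_t=G_t[K_t]\preceq G_t[K]$ for every gain $K$, and $H_t/w_t\succeq R$ is the upper left block of $G_t$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:det}.\end{proof}

The initial preconditioner enters~\eqref{eq:G} only through $D_0$, which is positive semidefinite and satisfies $D_0[K_{t_0}]=0$.
The stability proof uses nothing else about $D_0$, and so it needs no condition like (C3).

\section{The adaptive loop without small updates}\label{sec:det}

This section removes (C1) and (C3) for unmodified KLPI.
The result is deterministic and holds for any sequence of estimates.

\begin{theorem}[Arbitrary updates]\label{thm:det}
Run KLPI with $K_{t_0}\in\cS$ and any $H_{t_0}\succ0$, $\alpha_t\in[0,1]$ and $\tau_t>0$.
Let $p:=C(K_{t_0})/\lmin(\Sigma_W)$ and $\ea:=q^2/\big(144p^2(1+\|\Theta\|)\big)$.
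\pitem{(a)} If $\eps_t\le\ea$ for all $t>t_0$, then every evaluation exists, $C(K_t)\le3C(K_{t_0})$, and the gains are sequentially stable. The bound~\eqref{eq:state} holds with $\nu_3=\sqrt{2p/q}$ and $\nu_4=q/(6p)$.
\pitem{(b)} For every $\ua\in(0,1]$ there are $\eb\in(0,\ea]$ and $\nu_6>0$, depending only on $(A,B,Q,R,\Sigma_W,C(K_{t_0}),\ua)$, with the following property. If all $\alpha_t\ge\ua$ and $\eps_t\le\eb$ for all $t>t_0$, then for all $t>t_0$,
\begin{equation}\label{eq:rate}
C(K_t)-C^\star\le\nu_6(1+\|H_{t_0}\|)^2\,\omega_{t,t_0}^2\big(C(K_{t_0})-C^\star\big)+\nu_6\Big(\sum_{k=t_0}^{t-1}\omega_{t,k}\,\eps_{k+1}\Big)^2.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:det}. An induction shows that $\Pi_t$ is a Lyapunov matrix of $K_t$ on all models near the plant, and that $\Pi_{t+1}\preceq\Pi_t/(1-\delta)$ with $\delta$ proportional to the estimation error. The rate follows because the evaluation depends only quadratically on $K_t-K^\star$.\end{proof}

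By~\eqref{eq:snr}, condition (C2) with $\nu_1=1/\eb$ implies the hypothesis on $\eps_t$.
For a constant $\alpha\in(0,1)$, the weights are $\omega_{t,k}=(1-\alpha)\alpha^{t-1-k}/(1-\alpha^{t-t_0})$.
At the price of a constant prefactor, \eqref{eq:rate} thus replaces the factor $q_\alpha$ of~\eqref{eq:old} by $\alpha^2$, and the bias of order $\SNR^{-1}$ by one of order $\SNR^{-2}$.
For $\alpha=1$, which~\cite[Theorem~2]{bhole} excludes, the weights are $1/(t-t_0)$ and the first term decays like $t^{-2}$.
On a known plant, \cite[Theorem~1]{bhole} gives an exponent of at most one in this case.

\begin{remark}[The rate is sharp]
Take $n=m=1$, $A=0$, $B=1$, exact estimates, a constant $\alpha\in(0,1]$ and $K_{t_0}\in\cS\setminus\{0\}$.
Then $K^\star=0$ and $H_{t+1}K_{t+1}=\alpha H_tK_t$, so $K_t=\alpha\,\omega_{t,t_0}H_{t_0}K_{t_0}/(H_t/w_t)$.
Since $H_t/w_t$ is bounded, the cost gap is at least a positive multiple of $\omega_{t,t_0}^2$.
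\end{remark}

\section{From the probing floor to the data condition}\label{sec:data}

This section answers the question left open after~\cite[Corollary~1]{bhole}.
With $\alpha<1$ and weights bounded away from zero, the probing covariance has a floor.
The floor never gives (C2) with probability one, but it gives (C2) outside an exponentially unlikely event.

\begin{theorem}[Probability of the data condition]\label{thm:data}
Run KLPI with $K_{t_0}\in\cS$, $H_{t_0}\succ0$, a constant $\alpha\in[0,1)$ and $0<\tau^-\le\tau_t\le\tau^+$.
Let $\nu\ge1/\ea$ and $\varphi\ge1$, and let the offline data satisfy
\[
\varphi^{-1}I\preceq V_{t_0}/t_0\preceq\varphi I,\qquad\|X_{t_0}\|^2\le\varphi t_0,\qquad\SNR_{t_0}\ge2\nu.
\]
There are $c_1,c_2,c_3>0$, depending only on $(A,B,Q,R,\Sigma_W,K_{t_0},H_{t_0},\alpha,\tau^\pm,\varphi,\nu)$, such that
\begin{equation}\label{eq:prob}
e^{-c_1t_0}\le\PP\big(\SNR_t<\nu\text{ for some }t\ge t_0\big)\le c_2e^{-c_3t_0}.
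\end{equation}
Almost surely outside this event, $\SNR_t^{-2}=O(\log t/t)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:data}.\end{proof}

\begin{remark}[KLPI can halt]\label{rem:halt}
If $X_{t_0}\ne0$, then already the first evaluation fails to exist with positive probability.
Indeed, given $\Omega_{t_0}$, the trace of $\hat A_{t_0+1}+\hat B_{t_0+1}K_{t_0}$ is affine in $W_{t_0}$, with a gradient that is a positive multiple of $[K_{t_0};I]^\top V_{t_0}^{-1}Z_{t_0}$.
This vector is affine in $\Omega_{t_0}$ and nonzero at $\Omega_{t_0}=0$, so it is almost surely nonzero.
The trace therefore exceeds $n$ with positive probability.
\end{remark}

\section{The adaptive loop without a data condition}\label{sec:global}

This section removes the data condition and the stabilizing initial gain.
By Remark~\ref{rem:halt}, a guarantee with probability one requires some addition to KLPI.
Algorithm~\ref{alg} keeps the update~\eqref{eq:klpi} and adds two rules, which choose $\hat P_t$ and $\tau_t$ from observed quantities.

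\runin{Safeguard on the evaluation}
The algorithm accepts the exact evaluation when it is not much larger than $\Pi_t$.
Otherwise it uses $\Pi_t$ itself, which turns the iteration into a damped value-iteration step.
In both cases $\Pi_t$ is first scaled down to norm at most $t$.

\runin{Safeguard on the probing}
A positive sequence $(f_t)$ has \emph{decay exponent} $\beta$ if $t(1-f_{t+1}/f_t)\to\beta$; an example is $t^{-\beta}$ times any power of $\log t$.
The designer chooses a bounded deterministic probing schedule $(\psi_t)$ with decay exponent $\beta\in[0,1)$, and a number $\bar\beta\in(\beta,1)$.
The nominal regularization weight is $2w_t\psi_t$, so that constant $\tau$ and $\alpha<1$ correspond to $\beta=0$.
The algorithm raises this weight when necessary to secure
\begin{equation}\label{eq:floor}
\Psi_t\succeq t^{-\bar\beta}M_t^2I,\qquad M_t:=\max\Big\{1,\max_{t_0\le i\le t}\big\|[K_iX_i;X_i]\big\|\Big\}.
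\end{equation}

\begin{algorithm}[t]
\caption{Safeguarded KLPI}\label{alg}
\begin{algorithmic}[1]
\Require offline data with $V_{t_0}\succ0$; any $K_{t_0}$; $H_{t_0}\succ0$; $\alpha_t\in[0,1]$; $(\psi_t)$; $\bar\beta$; $\Pi_{t_0}:=Q$
\For{$t=t_0,t_0+1,\dots$}
\State $\tau_t\gets2\max\{w_t\psi_t,\ \|H_t\|\,t^{-\bar\beta}M_t^2\}$ and $\Psi_t\gets\frac{\tau_t}2H_t^{-1}$ \Comment{probing}
\State apply $U_t=K_tX_t+\Omega_t$, observe $X_{t+1}$, and compute $\hat\Theta_{t+1}$ recursively
\State $\tilde\Pi_t\gets\min\{1,t/\|\Pi_t\|\}\,\Pi_t$
\State $\hat P_t\gets\Pe_t$ if $\Pe_t$ exists and $\Pe_t\preceq(1+1/\log t)\tilde\Pi_t$, and $\hat P_t\gets\tilde\Pi_t$ otherwise \Comment{evaluation}
\State compute $H_{t+1}$, $K_{t+1}$ by~\eqref{eq:klpi} and $\Pi_{t+1}$ by~\eqref{eq:Pi} \Comment{improvement}
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} solves at most one Lyapunov equation per sample, and its estimates need not be stabilizable.
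Least squares can be inconsistent on an explosive trajectory~\cite{sarkar}.
The next proposition shows that~\eqref{eq:floor} excludes this, whether or not the feedback stabilizes the plant.

\begin{proposition}[Consistency without stability]\label{prop:ls}
Let $\bar\beta\in(0,1)$, and let $K_t$ and $\Psi_t$ be any $\cF_t$-measurable matrices that satisfy~\eqref{eq:floor}.
Suppose that, for some fixed $k_0$, almost surely $\|K_t\|+\|\Psi_t\|/M_t^2=O(t^{k_0})$.
Then almost surely $\eps_t^2=O(t^{\bar\beta-1}\log^2t)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:global}.\end{proof}

\begin{theorem}[No data condition]\label{thm:global}
Let $(A,B)$ be stabilizable.
Run Algorithm~\ref{alg} with any $K_{t_0}\in\mathbb R^{m\times n}$, any $H_{t_0}\succ0$, any $\alpha_t\in[0,1]$, and a bounded schedule $(\psi_t)$ with decay exponent $\beta$, where $0\le\beta<\bar\beta<1$.
Then the following hold almost surely.
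\pitem{(a)} From a finite random time on, $\hat P_t=\Pe_t$ and $\tau_t=2w_t\psi_t$, so that the algorithm is KLPI with the nominal weights, and the gains are sequentially stable.
\pitem{(b)} $\|X_t\|^2=O(\log t)$, $\sum_{i<t}\|Z_i\|^2=O(t)$, and $\Psi_t/\psi_t\to(S^\star)^{-1}$.
\pitem{(c)} The estimate and the cost converge at the rates
\begin{equation}\label{eq:asrate}
\eps_t^2=O\Big(\frac{\log t}{t\psi_t}\Big),\qquad C(K_t)-C^\star=O\Big(\frac{\log t}{t\psi_t}\Big).
\end{equation}
\pitem{(d)} $\SNR_t^{-2}=O\big(\log t/(t\psi_t^2)\big)$. In particular, $\SNR_t\to\infty$ if $\beta<\frac12$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:global}. Proposition~\ref{prop:ls} gives consistency. Comparing $G_t$ with multiples of $G^\star$ then gives $\|K_t-K^\star\|=O(1/\log t)$. The exact evaluation exceeds $\Pi_t$ only by the square of this order, so it is eventually accepted. Stability and the final rates follow.\end{proof}

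For $\beta<\frac12$, the data condition thus becomes a conclusion from some time on.
The convergence in~(c) holds for all $\beta<1$, also where the bound in~(d) is uninformative.
Table~\ref{tab} compares the guarantees.

\begin{table}[t]
\caption{Hypotheses and guarantees in the adaptive loop}\label{tab}
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
 & \cite[Theorem~2]{bhole} & Theorem~\ref{thm:det} & Theorem~\ref{thm:global}\\
\midrule
algorithm & KLPI & KLPI & safeguarded KLPI\\
plant & controllable & stabilizable & stabilizable\\
initial gain & stabilizing & stabilizing & any\\
forgetting factor & $1-\nu_2\le\alpha<1$ & any ($\ge\ua$ for the rate) & any\\
initial preconditioner & (C3) & any & any\\
online data & (C2) & small $\eps_t$ & no condition\\
cost gap & $q_\alpha^t$, bias $\SNR^{-1}$ & $\alpha^{2t}$ or $t^{-2}$, bias $\eps^2$ & $\log t/(t\psi_t)$ almost surely\\
\bottomrule
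\end{tabular}
\end{table}

\begin{corollary}[Regret]\label{cor:regret}
Under the conditions of Theorem~\ref{thm:global}, the pathwise regret $\mathcal R_T:=\sum_{t_0\le t<T}(Z_t^\top\Lambda Z_t-C^\star)$ satisfies almost surely
\[
\mathcal R_T=O\Big(\sum_{t_0\le t<T}\Big(\psi_t+\frac{\log t}{t\psi_t}\Big)\Big),\qquad\text{and}\qquad\mathcal R_T\sim\frac{m\,T\psi_T}{1-\beta}\quad\text{if }\beta<\tfrac12.
\]
Hence $\mathcal R_T=o(T)$ if and only if $\psi_t\to0$, and $\psi_t=\sqrt{\log t/t}$ gives $\mathcal R_T=O(\sqrt{T\log T})$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:global}.\end{proof}

The forgetting factors enter these rates only through the nominal ratio $\psi_t=\tau_t/(2w_t)$.
For example, $\alpha_t=1$ attains the last bound with a regularization weight that grows like $\sqrt{t\log t}$.

\section{Conclusion}\label{sec:concl}

We analysed KLPI through the average of its state-action values.
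The minimum of this average certifies stability for updates of any size, and the cost converges at a rate set by the forgetting factors alone (Theorem~\ref{thm:det}).
KLPI's probing yields the data condition up to a positive, exponentially small probability (Theorem~\ref{thm:data}).
Two safeguards that act finitely often remove this failure probability and the need for a stabilizing initial gain (Theorem~\ref{thm:global}).
Theorem~\ref{thm:global} and Corollary~\ref{cor:regret} are asymptotic and pathwise.
They do not bound the initial transient, which can be very large, or the expected regret considered in~\cite{bhole}.
We leave such bounds to future work.

\begin{thebibliography}{99}\small
\bibitem{bhole} A. Bhole, M. Mahmoudi Filabadi, G. Crevecoeur, and T. Lefebvre, ``KL-regularized policy iteration for adaptive LQR: Gain updates and probing from one policy improvement,'' arXiv:2611.12741, 2026.
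\bibitem{hewer} G. Hewer, ``An iterative technique for the computation of the steady state gains for the discrete optimal regulator,'' \emph{IEEE Trans. Autom. Control}, vol.~16, 1971.
\bibitem{fazel} M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, ``Global convergence of policy gradient methods for the linear quadratic regulator,'' in \emph{ICML}, 2018.
\bibitem{pgac} F. Zhao, A. Chiuso, and F. D\"orfler, ``Policy gradient adaptive control for the LQR: Indirect and direct approaches,'' arXiv:2505.03706, 2025.
\bibitem{deepo} F. Zhao, F. D\"orfler, A. Chiuso, and K. You, ``Data-enabled policy optimization for direct adaptive learning of the LQR,'' \emph{IEEE Trans. Autom. Control}, 2025.
\bibitem{sforni} L. Sforni, G. Carnevale, I. Notarnicola, and G. Notarstefano, ``Stability-certified on-policy data-driven LQR via recursive learning and policy gradient,'' arXiv:2403.05367, 2024.
\bibitem{song} B. Song and A. Iannelli, ``Robustness of online identification-based policy iteration to noisy data,'' arXiv:2504.07627, 2025.
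\bibitem{pang} B. Pang and Z.-P. Jiang, ``Robust reinforcement learning: A case study in linear quadratic regulation,'' in \emph{AAAI}, 2021.
\bibitem{mania} H. Mania, S. Tu, and B. Recht, ``Certainty equivalence is efficient for linear quadratic control,'' in \emph{NeurIPS}, 2019.
\bibitem{wang} F. Wang and L. Janson, ``Exact asymptotics for linear quadratic adaptive control,'' \emph{J. Mach. Learn. Res.}, vol.~22, no.~265, 2021.
\bibitem{lumo} Y. Lu and Y. Mo, ``Almost surely $\sqrt T$ regret bound for adaptive LQR,'' arXiv:2301.05537, 2023.
\bibitem{guo} L. Guo, ``Self-convergence of weighted least-squares with applications to stochastic adaptive control,'' \emph{IEEE Trans. Autom. Control}, vol.~41, 1996.
\bibitem{duncan} T. E. Duncan, L. Guo, and B. Pasik-Duncan, ``Adaptive continuous-time linear quadratic Gaussian control,'' \emph{IEEE Trans. Autom. Control}, vol.~44, 1999.
\bibitem{liuzhao} N. Liu and C. Zhao, ``Adaptive linear quadratic optimal control for discrete-time stochastic systems,'' arXiv:2611.15823, 2026.
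\bibitem{vieillard} N. Vieillard, T. Kozuno, B. Scherrer, O. Pietquin, R. Munos, and M. Geist, ``Leverage the average: An analysis of KL regularization in reinforcement learning,'' in \emph{NeurIPS}, 2020.
\bibitem{mflq} Y. Abbasi-Yadkori, N. Lazic, and C. Szepesv\'ari, ``Model-free linear quadratic control via reduction to expert prediction,'' in \emph{AISTATS}, 2019.
\bibitem{bian} T. Bian and Z.-P. Jiang, ``Value iteration and adaptive dynamic programming for data-driven adaptive optimal control design,'' \emph{Automatica}, vol.~71, 2016.
\bibitem{chenhazan} X. Chen and E. Hazan, ``Black-box control for linear dynamical systems,'' in \emph{COLT}, 2021.
\bibitem{liu} Z. Liu, ``Minimax regret rates for adaptive LQG control on fixed parameter sets,'' arXiv:2611.01739, 2026.
\bibitem{simchowitz} M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, ``Learning without mixing: Towards a sharp analysis of linear system identification,'' in \emph{COLT}, 2018.
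\bibitem{aps} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{NeurIPS}, 2011.
\bibitem{sarkar} T. Sarkar and A. Rakhlin, ``Near optimal finite time identification of arbitrary linear dynamical systems,'' in \emph{ICML}, 2019.
\end{thebibliography}

\appendix
\section*{Overview of the Appendices}

Appendix~\ref{app:prelim} contains standard tools: identities for the LQR, a scalar recursion, and three lemmas on least squares.
Appendix~\ref{app:det} is deterministic. It proves Proposition~\ref{prop:avg}, a one-step comparison of $G_t$ with $G^\star$ (Lemma~\ref{lem:step}), and Theorem~\ref{thm:det}.
Appendix~\ref{app:data} derives Theorem~\ref{thm:data} from Theorem~\ref{thm:det}(a).
Appendix~\ref{app:global} proves Proposition~\ref{prop:ls} and combines it with Lemma~\ref{lem:step} to obtain Theorem~\ref{thm:global} and Corollary~\ref{cor:regret}.

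We write $\Delta_t:=K_t-K^\star$ and $\theta:=1+\|\Theta\|$.
The letters $c$ and $c'$ denote positive deterministic constants that may change from line to line.
They depend only on the quantities allowed in the statement being proved, and never on $t$.

\section{Preliminaries}\label{app:prelim}

The Riccati equation states that, for $z=[u;x]$,
\begin{equation}\label{eq:ric}
z^\top G^\star z=x^\top P^\star x+(u-K^\star x)^\top S^\star(u-K^\star x).
\end{equation}
If $P$ is a cost matrix with closed-loop matrix $L$, then $\sum_{k\ge0}L^{k\top}L^k\preceq P/q$.
For symmetric $Y$, the solution of $P'=Y+L^\top P'L$ therefore satisfies
\begin{equation}\label{eq:lyap}
\|P'\|\le\|P\|\,\|Y\|/q.
\end{equation}
For $K\in\cS$ and $\Delta:=K-K^\star$, \eqref{eq:ric} gives $P_K-P^\star=\Delta^\top S^\star\Delta+A_K^\top(P_K-P^\star)A_K$.
Hence $P_K-P^\star\succeq\Delta^\top S^\star\Delta$ and
\begin{equation}\label{eq:gap}
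c'\|\Delta\|^2\le C(K)-C^\star\le c\|P_K\|\,\|\Delta\|^2.
\end{equation}
Finally, if $\Theta'$ and $\Theta''$ are within $\eps\le1$ of $\Theta$, then
\begin{equation}\label{eq:pert}
\|F(\Theta',P)-F(\Theta'',P)\|\le\|P\|\,\|\Theta'-\Theta''\|\,(\|\Theta'\|+\|\Theta''\|)\le4\theta\eps\|P\|.
\end{equation}

Decay exponents add under products and scale under powers.
If $(f_t)$ has decay exponent $\beta$, then summing $\log(f_{t+1}/f_t)$ shows that $f_t=t^{-\beta+o(1)}$, and that $f_s/f_t$ is bounded above and away from zero for $t/2\le s\le t$.
For $\beta<1$, the Stolz--Ces\`aro theorem gives $\sum_{i<t}f_i\sim tf_t/(1-\beta)$.

\begin{lemma}[Scalar recursion]\label{lem:scalar}
Let $(f_t)$ have decay exponent $\beta\ge0$, and let $\beta<\chi\le1$.
If $y_t\ge0$ and $y_{t+1}\le(1-\chi a_t)y_t+O(a_tf_t)$ for all large $t$, then $y_t=O(f_t)$.
\end{lemma}
\begin{proof}
Fix $\chi'\in(\beta,\chi)$.
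Since $a_t\ge1/t$, we have $f_{t+1}\ge(1-\chi'a_t)f_t$ for all large $t$.
Choose $L$ such that $y_t\le Lf_t$ at one such time and $L(\chi-\chi')$ exceeds the constant in $O(\cdot)$.
Then $y_t\le Lf_t$ implies $y_{t+1}\le L(1-\chi'a_t)f_t\le Lf_{t+1}$, and induction concludes.
\end{proof}

\begin{lemma}[Covering]\label{lem:net}
For $\Gamma\succ0$ and $\varkappa\ge1$ there is a set $\cV(\Gamma,\varkappa)\subset\mathbb R^d$ of at most $(5\sqrt\varkappa)^d$ vectors with the following property.
If $0\preceq V\preceq\varkappa\Gamma$ and $v^\top Vv\ge v^\top\Gamma v$ for all $v\in\cV(\Gamma,\varkappa)$, then $V\succeq\Gamma/4$.
\end{lemma}
\begin{proof}
After a change of coordinates, $\Gamma=I$.
Take a $1/(2\sqrt\varkappa)$-net of the unit sphere with at most $(1+4\sqrt\varkappa)^d$ points, which exists by the volume bound.
Every unit vector $v$ then satisfies $\|V^{1/2}v\|\ge1-\sqrt\varkappa/(2\sqrt\varkappa)=\frac12$.
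\end{proof}

\begin{lemma}[Small-ball bound]\label{lem:ball}
Fix $v\in\mathbb R^d$ and $t>2t_0$.
With probability at least $1-e^{-t/96}$, at least $t/24$ of the indices $s\in[t/2,t)$ satisfy
\begin{equation}\label{eq:ball}
(v^\top Z_s)^2\ge c\|v\|^2\Big(1+\frac{1+\|K_sX_s\|^2}{\lmin(\Psi_s)}\Big)^{-1},
\end{equation}
where $c$ depends only on $\Sigma_W$.
\end{lemma}
\begin{proof}
Write $v=[v_u;v_x]$, $\sigma^2:=\lmin(\Sigma_W)$ and $\lambda_s:=\lmin(\Psi_s)$.
With probability at least $\frac12$, the modulus of a Gaussian variable is at least the larger of the modulus of its mean and half its standard deviation.
Apply this to $v_x^\top X_s$ given $(\cF_{s-1},\xi_{s-1})$, and then to $v^\top Z_s$ given $\cF_s$.
It follows that, given $(\cF_{s-1},\xi_{s-1})$, the event
\[
|v_x^\top X_s|\ge\tfrac\sigma2\|v_x\|,\qquad|v^\top Z_s|\ge\max\big\{|v_u^\top K_sX_s+v_x^\top X_s|,\ \tfrac12\sqrt{\lambda_s}\,\|v_u\|\big\}
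\]
has probability at least $\frac14$.
On this event,
\[
\|v_u\|\le2|v^\top Z_s|/\sqrt{\lambda_s},\qquad\tfrac\sigma2\|v_x\|\le|v^\top Z_s|\big(1+2\|K_sX_s\|/\sqrt{\lambda_s}\big),
\]
which gives~\eqref{eq:ball}.
The event is determined by $(\cF_s,\xi_s)$, and there are $N=\lfloor t/2\rfloor\ge t/3$ indices.
By the Azuma--Hoeffding inequality, fewer than $N/8$ of the events occur with probability at most $e^{-N/32}$.
\end{proof}

\begin{lemma}[Self-normalized bound]\label{lem:self}
Let $\Gamma_1,\Gamma_2,\dots\succ0$ be deterministic.
Almost surely there is a finite $L$ such that, for all $j$, $t\ge t_0$ and $\varkappa\ge1$ with $\Gamma_j/4\preceq V_t\preceq\varkappa\Gamma_j$,
\[
\lmin(V_t)\,\eps_t^2\le\|\Xi_tV_t^{-1/2}\|^2\le L(1+\log j+\log\varkappa).
\]
\end{lemma}
\begin{proof}
The first inequality follows from $\eps_t=\|\Xi_tV_t^{-1}\|$.
Let $\zeta_t^\top$ be a row of $\Xi_t-\Xi_{t_0}$.
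It is a sum of the regressors $Z_i^\top$ times centred Gaussian variables that are independent of the past and have variance at most $\|\Sigma_W\|$.
By~\cite[Theorem~1]{aps} with the regularizer $\Gamma_j+V_{t_0}$, with probability at least $1-\delta$, for all $t\ge t_0$,
\[
\zeta_t^\top(\Gamma_j+V_t)^{-1}\zeta_t\le\|\Sigma_W\|\Big(\log\frac{\det(\Gamma_j+V_t)}{\det(\Gamma_j+V_{t_0})}+2\log\frac1\delta\Big).
\]
Take $\delta=\delta_0/j^2$ and a union bound over $j$ and the rows.
Almost surely all these inequalities hold for some $\delta_0>0$.
Under the hypothesis, $\Gamma_j+V_t\preceq5V_t$, and the ratio of determinants is at most $(1+\varkappa)^d$.
The offline part satisfies $\|\Xi_{t_0}V_t^{-1/2}\|\le\|\Xi_{t_0}V_{t_0}^{-1/2}\|$, which is fixed.
\end{proof}

\section{Proofs of Sections~\ref{sec:avg} and~\ref{sec:det}}\label{app:det}

\runin{Proof of Proposition~\ref{prop:avg}}
Let $J_{t_0}:=D_0$ and $J_{t+1}:=\alpha_tJ_t+\hat G_t$, so that $J_t=w_tG_t$ for $t>t_0$.
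We show by induction that $z^\top J_tz=w_tx^\top\Pi_tx+\tilde u^\top H_t\tilde u$ with $\tilde u:=u-K_tx$.
This holds at $t_0$ by the definition of $D_0$.
Since $z^\top\hat G_tz=x^\top\hat G_t[K_t]x+2\tilde u^\top\hat E_tx+\tilde u^\top\hat S_t\tilde u$, the claim at $t$ gives
\[
z^\top J_{t+1}z=x^\top\big(\alpha_tw_t\Pi_t+\hat G_t[K_t]\big)x+2\tilde u^\top\hat E_tx+\tilde u^\top H_{t+1}\tilde u.
\]
Completing the square with $\tilde u+H_{t+1}^{-1}\hat E_tx=u-K_{t+1}x$ gives the claim at $t+1$, by~\eqref{eq:Pi}.
The remaining statements follow from~\eqref{eq:square} and $G_t\succeq\Lambda$.\hfill$\square$

\runin{Three distances from the optimum}
Let $\kappa:=q/\|G^\star\|\in(0,1]$, so that $\kappa G^\star\preceq\Lambda\preceq G^\star$.
For $t>t_0$, let $r_t^+$ and $r_t^-$ be the smallest nonnegative numbers with
\[
G_t[K^\star]\preceq(1+r_t^+)P^\star,\qquad G_t\succeq(1-r_t^-)G^\star,
\]
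so that $r_t^-\le1$, and let $y_t:=\|(G_t-G^\star)\cdot[K^\star;I]\|$.
By~\eqref{eq:square} and~\eqref{eq:ric}, the upper block of the matrix product in $y_t$ is $-H_t\Delta_t/w_t$.
Proposition~\ref{prop:avg} thus gives
\begin{equation}\label{eq:three}
(1-r_t^-)P^\star\preceq\Pi_t\preceq(1+r_t^+)P^\star,\qquad\|\Delta_t\|\le y_t/q,\qquad r_t^+\le cy_t.
\end{equation}

\begin{lemma}[One step]\label{lem:step}
Let $t>t_0$ and $\eps_{t+1}\le1$.
With $c$ depending only on $(A,B,Q,R)$, the following hold.
\pitem{(i)} If $\hat P_t\preceq(1+\eta)\Pi_t$ with $\eta\in[0,1]$, then $r_{t+1}^+\le(1-\kappa a_t)r_t^++ca_t(1+r_t^+)(\eta+\eps_{t+1})$.
\pitem{(ii)} If $\hat P_t$ equals $\Pi_t$ or $\Pe_t$, then $\hat P_t\succeq(1-r_t^--c\eps_{t+1})P^\star$ and $r_{t+1}^-\le(1-\kappa a_t)r_t^-+ca_t\eps_{t+1}$.
\pitem{(iii)} $y_{t+1}\le(1-a_t)y_t+ca_t\|\hat G_t-G^\star\|$.
\pitem{(iv)} $\|\hat G_t-G^\star\|\le c(\|\hat P_t-P^\star\|+\eps_{t+1})$, and $\|\Pe_t-P^\star\|\le c\|\Pe_t\|(\|\Delta_t\|^2+\eps_{t+1})$ whenever $\Pe_t$ exists. Both bounds also hold at $t=t_0$.
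\end{lemma}
\begin{proof}
Let $e:=4\theta\|P^\star\|\eps_{t+1}/q$ and $\hat F(P):=F(\hat\Theta_{t+1},P)$, which is monotone in $P$.
For $b\ge0$ we have $\hat F(bP^\star)=b\hat F(P^\star)+(1-b)\Lambda$, so~\eqref{eq:pert} gives
\begin{equation}\label{eq:sand}
bG^\star+(1-b-be)\Lambda\preceq\hat F(bP^\star)\preceq bG^\star+(1-b+be)\Lambda.
\end{equation}

For (i), take $b=(1+\eta)(1+r_t^+)$, so that $\hat P_t\preceq bP^\star$ and $1-b\le-r_t^+$.
Since $\kappa P^\star\preceq\Lambda[K^\star]\preceq P^\star$,
\[
\hat G_t[K^\star]\preceq(b-\kappa r_t^++be)P^\star\preceq\big(1+(1-\kappa)r_t^++(1+r_t^+)(\eta+2e)\big)P^\star.
\]
Inserting this into $G_{t+1}=(1-a_t)G_t+a_t\hat G_t$ proves (i).

For (ii), let first $\hat P_t=\Pi_t$ and $b=1-r_t^-$.
Then $\hat P_t\succeq bP^\star$, and~\eqref{eq:sand} gives $\hat G_t\succeq(1-(1-\kappa)r_t^--e)G^\star$.
Let next $\hat P_t=\Pe_t$ and $b=1/(1+e)$.
Then~\eqref{eq:sand} gives $\hat F(bP^\star)\succeq bG^\star$, and hence $\hat F(bP^\star)[K_t]\succeq bP^\star$.
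The iterates of the monotone map $P\mapsto\hat F(P)[K_t]$ converge to $\Pe_t$, so $\Pe_t\succeq bP^\star$ and $\hat G_t\succeq bG^\star\succeq(1-e)G^\star$.
In both cases, averaging with $G_t$ proves (ii).

Part (iii) is the triangle inequality.
The first bound of (iv) follows from~\eqref{eq:pert} and $\|\hat\Theta_{t+1}\|\le\theta$.
For the second, $\Pe_t-P^\star$ solves the Lyapunov equation of the estimated closed loop with the constant term
\[
\hat F(P^\star)[K_t]-P^\star=\Delta_t^\top S^\star\Delta_t+\big(\hat F(P^\star)-G^\star\big)[K_t].
\]
Its norm is at most $c\|\Delta_t\|^2+c\eps_{t+1}(1+\|\Delta_t\|^2)$, and~\eqref{eq:lyap} applies.
\end{proof}

\runin{Proof of Theorem~\ref{thm:det}(a)}
Let $\eps:=\sup_{t>t_0}\eps_t$, and let $\mathcal B$ be the set of models within $\eps$ of $\Theta$.
Put $K_0:=K_{t_0}$, $P_0:=P_{K_0}$ and $\Pi_{t_0}:=P_0$.
Then $qI\preceq P_0\preceq pI$, and
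\[
\delta:=12p\theta\eps/q\le q/(12p)\le\tfrac1{12}.
\]
By~\eqref{eq:pert},
\begin{equation}\label{eq:ballpert}
F(\Theta'',P)\succeq F(\Theta',P)-\delta\Lambda\qquad\text{for }\Theta',\Theta''\in\mathcal B\text{ and }0\preceq P\preceq3P_0.
\end{equation}
We prove by induction on $t\ge t_0$ that $\Lambda[K_t]\preceq\Pi_t\preceq2P_0$ and
\begin{equation}\label{eq:cert}
\Pi_t\succeq(1-\delta)\Lambda[K_t]+(A'+B'K_t)^\top\Pi_t(A'+B'K_t)\qquad\text{for all }[B'\ A']\in\mathcal B.
\end{equation}
At $t_0$, this follows from $P_0=F(\Theta,P_0)[K_0]$ and~\eqref{eq:ballpert}.

Suppose that the claim holds at all $k<t$.
By~\eqref{eq:cert} and Lyapunov's theorem, $K_k$ stabilizes every model in $\mathcal B$, with a cost matrix at most $\Pi_k/(1-\delta)$.
In particular, $\hat P_k=\Pe_k$ exists, and
\begin{equation}\label{eq:evalbound}
\hat P_k,\ P_{K_k}\preceq\frac{\Pi_k}{1-\delta}\preceq\frac{2P_0}{1-\delta}\preceq3P_0.
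\end{equation}
Combining~\eqref{eq:evalbound} with~\eqref{eq:cert} at time $t_0$ for the model $\hat\Theta_{k+1}$ gives
\[
\hat G_k[K_0]\preceq\Lambda[K_0]+\tfrac2{1-\delta}\big(P_0-(1-\delta)\Lambda[K_0]\big)=\tfrac2{1-\delta}P_0-\Lambda[K_0]\preceq\big(2+3\delta-\tfrac qp\big)P_0\preceq2P_0.
\]
Since $D_0[K_0]=0$, Proposition~\ref{prop:avg} yields $\Lambda[K_t]\preceq\Pi_t\preceq G_t[K_0]\preceq2P_0$.
Next, the evaluation is exact, so $\hat G_k[K_k]=\hat P_k$, and~\eqref{eq:Pi} gives
\begin{equation}\label{eq:Pimono}
\Pi_{k+1}\preceq(1-a_k)\Pi_k+a_k\hat P_k\preceq\Pi_k/(1-\delta).
\end{equation}
Unrolling the first inequality gives $\Pi_t\preceq\sum_k\omega_{t,k}\hat P_k$.
With $D_0\succeq0$ and~\eqref{eq:ballpert}, we obtain for every $\Theta'\in\mathcal B$
\[
G_t\succeq\textstyle\sum_k\omega_{t,k}F(\hat\Theta_{k+1},\hat P_k)\succeq F\big(\Theta',\sum_k\omega_{t,k}\hat P_k\big)-\delta\Lambda\succeq F(\Theta',\Pi_t)-\delta\Lambda.
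\]
Evaluating both sides at $K_t$ gives~\eqref{eq:cert} at $t$, which completes the induction.

The cost bound follows from~\eqref{eq:evalbound}.
For sequential stability, let $\cT_t:=(2p)^{1/2}\Pi_t^{-1/2}$.
From $q(I+K_t^\top K_t)\preceq\Pi_t\preceq2pI$ we get $\|K_t\|,\|\cT_t\|\le\nu_3$ and $\|\cT_t^{-1}\|\le1$.
By~\eqref{eq:cert} for the true plant,
\[
\|\cT_t^{-1}A_{K_t}\cT_t\|^2\le1-\tfrac{(1-\delta)q}{2p}\le1-\tfrac q{3p}\le(1-\nu_4)^2.
\]
By~\eqref{eq:Pimono}, $\|\cT_{t+1}^{-1}\cT_t\|\le(1-\delta)^{-1/2}\le1+\delta\le1+\nu_4/2$.\hfill$\square$

\runin{Proof of Theorem~\ref{thm:det}(b)}
We keep the notation of part (a) and decrease $\eb$ finitely many times.
Let
\[
\mu_t:=(1+\|H_{t_0}\|)\,\|\Delta_{t_0}\|\,\omega_{t,t_0},\qquad h_t:=\mu_t+\textstyle\sum_k\omega_{t,k}\eps_{k+1},
\]
so that $h_{t+1}=(1-a_t)h_t+a_t\eps_{t+1}$.
By~\eqref{eq:gap} and~\eqref{eq:evalbound}, it suffices to prove $\|\Delta_t\|\le ch_t$.
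We first treat small $y_t$, and then show that $y_t$ is small as soon as $\mu_t$ is.

By part (a), $K_t$, $\hat P_t$ and $\hat G_t$ are bounded by $c$.
Lemma~\ref{lem:step}(iii) and~(iv) therefore give
\begin{equation}\label{eq:y}
y_{t+1}\le(1-a_t)y_t+ca_t\big(\|\Delta_t\|^2+\eps_{t+1}\big).
\end{equation}
Since $\|D_0\cdot[K^\star;I]\|\le c\|H_{t_0}\|\|\Delta_{t_0}\|$, the definition~\eqref{eq:G} and Lemma~\ref{lem:step}(iv) also give
\begin{equation}\label{eq:yinit}
y_t\le c(1+\mu_t),\qquad y_{t_0+1}\le ch_{t_0+1}.
\end{equation}

\emph{Local phase.}
By~\eqref{eq:three} and~\eqref{eq:y}, there is a constant $c_0$ such that $y_{t+1}\le(1-a_t)y_t+a_tg_t$ with $g_t:=c_0(y_t^2+\eps_{t+1})$.
Let $L:=4c_0/\ua$, $\bar y:=1/(3L)$ and $\phi(y):=y+Ly^2$, and take $\eb\le\bar y/(2c_0)$.
If $y_t\le\bar y$, then $g_t\le\bar y$, so $y_{t+1}\le\bar y$.
Since $2Ly_t+Lg_t\le1$ and $L(1-a_t)\ge2c_0$, expanding the square gives
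\begin{align*}
\phi(y_{t+1})&\le(1-a_t)\phi(y_t)-La_t(1-a_t)y_t^2+a_tg_t(1+2Ly_t+Lg_t)\\
&\le(1-a_t)\phi(y_t)+2c_0a_t\eps_{t+1}.
\end{align*}
Up to the factor $2c_0$, this is the recursion of $h_t$.
Hence, if $y_s\le\bar y$ and $y_s\le ch_s$ at some $s>t_0$, then $y_t\le c'h_t$ for all $t\ge s$.

\emph{Entry into the local phase.}
By~\eqref{eq:evalbound}, $\hat P_t,P_{K_t}\preceq(1+2\delta)\Pi_t$, where $\delta\le c\eps$.
For small $\eb$, Lemma~\ref{lem:step}(i) thus gives $r_{t+1}^+\le(1-\kappa a_t/2)r_t^++ca_t\eps$.
Also, $\Delta_t^\top S^\star\Delta_t\preceq P_{K_t}-P^\star$ and~\eqref{eq:three} give $\|\Delta_t\|^2\le c(r_t^++\eps)$.
By~\eqref{eq:y}, for a large enough constant $L'$, the sum $\tilde y_t:=y_t+L'r_t^+$ satisfies $\tilde y_t\le cy_t$ and
\[
\tilde y_{t+1}\le(1-\kappa a_t/4)\tilde y_t+ca_t\eps.
\]
Let $\varsigma:=\kappa\ua/8$.
Since $-\log(1-a_t)\le a_t/(1-a_t)\le2a_t/\ua$, we have $1-\kappa a_t/4\le(1-a_t)^\varsigma$.

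The sequence $\mu_t$ decreases to zero, because $\omega_{t,t_0}\le1/(t-t_0)$, and $\mu_{t+1}=(1-a_t)\mu_t\ge\ua\mu_t/2$.
Let $s_1>t_0$ be the first time with $\mu_{s_1}\le1$.
Either $s_1=t_0+1$ or $\mu_{s_1}\ge\ua/2$, and in both cases~\eqref{eq:yinit} gives $\tilde y_{s_1}\le c(\mu_{s_1}+\eps)$.
For $t\ge s_1$ it follows that
\[
y_t\le c\mu_{s_1}\textstyle\prod_{k=s_1}^{t-1}(1-a_k)^\varsigma+c\eps\le c(\mu_t^\varsigma+\eps).
\]
For small $\eb$ there is therefore a constant $\bar\mu\in(0,1]$ such that $y_t\le\bar y$ whenever $\mu_t\le\bar\mu$.

Let $s>t_0$ be the first time with $\mu_s\le\bar\mu$.
If $s=t_0+1$, then $y_s\le ch_s$ by~\eqref{eq:yinit}.
Otherwise $h_s\ge\ua\bar\mu/2$, and again $y_s\le\bar y\le ch_s$.
The local phase and~\eqref{eq:three} give $\|\Delta_t\|\le ch_t$ for $t\ge s$.
For $t_0<t<s$, the same bound holds because $\Delta_t$ is bounded and $h_t>\bar\mu$.\hfill$\square$

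\section{Proof of Theorem~\ref{thm:data}}\label{app:data}

If an evaluation fails to exist, we continue the trajectory with $K_t=0$ and $\Psi_t=I$.
This does not affect the event in~\eqref{eq:prob}, which by Theorem~\ref{thm:det}(a) has then already occurred.

\runin{Upper bound}
For $t>t_0$, let $\mathcal A_t$ be the event that $\SNR_i\ge\nu$ for $t_0\le i<t$.
The matrices $K_i$ and $H_i$ with $i<t$ depend only on estimates with index below $t$.
On $\mathcal A_t$ we may therefore apply Theorem~\ref{thm:det}(a) to them, with the later estimates replaced by $\Theta$.
This bounds $K_i$ and, through~\eqref{eq:evalbound}, the input Hessians that enter $H_i$.
Since $\alpha<1$, it follows that $c'I\preceq\Psi_i\preceq cI$ for $t_0\le i<t$.
By~\eqref{eq:onestate} and Young's convolution inequality, on $\mathcal A_t$,
\[
\textstyle\sum_{t_0\le i<t}\|Z_i\|^2\le c\|X_{t_0}\|^2+c\sum_{t_0\le i<t}(\|W_i\|^2+\|\xi_i\|^2).
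\]
By the Chernoff bound for sums of squared Gaussians, there is a constant $c_4$ such that, on $\mathcal A_t$ and outside an event of probability at most $e^{-t}$,
\begin{equation}\label{eq:energy}
\textstyle\sum_{t_0\le i<t}\|Z_i\|^2\le c_4t.
\end{equation}

Next we bound $V_t$ from below.
For $t\le2t_0$, the offline data give $\lmin(V_t)\ge t/(2\varphi)$.
Let $t>2t_0$.
Under~\eqref{eq:energy}, at most $t/48$ online indices $s<t$ have $\|X_s\|^2>48c_4$.
For fixed $v$, Lemma~\ref{lem:ball} then leaves at least $t/48$ indices with $(v^\top Z_s)^2\ge c\|v\|^2$.
Apply Lemma~\ref{lem:net} to $V_t-V_{t_0}$ with $\Gamma=c'tI$ and a constant $\varkappa$.
We obtain a constant $c_5>0$ such that, for every $t>t_0$,
\begin{equation}\label{eq:pe}
\lmin(V_t)\ge c_5t
\end{equation}
on $\mathcal A_t$, outside an event of probability at most $ce^{-c't}$.

Each entry of $\Xi_t-\Xi_{t_0}$ is a sum of conditionally centred Gaussian increments, whose conditional variances sum to at most $\|\Sigma_W\|\sum_{t_0\le i<t}\|Z_i\|^2$.
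The exponential martingale inequality gives, for $x>0$,
\begin{equation}\label{eq:mart}
\PP\big(\|\Xi_t-\Xi_{t_0}\|\ge x\text{ and~\eqref{eq:energy} holds}\big)\le2nd\,e^{-c'x^2/t}.
\end{equation}
Take $x=c_5t/(2\nu)$.
By hypothesis, $\|\Xi_{t_0}\|\le\lmin(V_{t_0})/(2\nu)\le\lmin(V_t)/(2\nu)$.
Hence~\eqref{eq:pe} and $\|\Xi_t-\Xi_{t_0}\|<x$ together imply $\SNR_t\ge\nu$.
Thus $\PP(\mathcal A_t\setminus\mathcal A_{t+1})\le ce^{-c't}$, and summing over $t>t_0$ gives the upper bound.

For the last claim, take $x$ in~\eqref{eq:mart} to be a large multiple of $\sqrt{t\log t}$.
By the Borel--Cantelli lemma, almost surely on $\bigcap_t\mathcal A_t$, we have $\|\Xi_t\|=O(\sqrt{t\log t})$ and~\eqref{eq:pe} for all large $t$.

\runin{Lower bound}
We produce a failure at time $t_0+2$.
The event $\|\xi_{t_0}\|\le1$ has constant probability and implies $V_{t_0+1}\preceq c_6t_0I$ for a constant $c_6$.
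Testing with a vector orthogonal to $Z_{t_0+1}$ then gives $\lmin(V_{t_0+2})\le c_6t_0$.
Whatever its mean, a Gaussian variable exceeds $c\sqrt{t_0}$ standard deviations in modulus with probability at least $e^{-c't_0}$.
Hence, given $\xi_{t_0}$, we have $\|X_{t_0+1}\|\ge\sqrt{t_0}$ with probability at least $e^{-c't_0}$.
On this event, and given $(\cF_{t_0+1},\xi_{t_0+1})$, the first coordinate of $\Xi_{t_0+2}Z_{t_0+1}/\|Z_{t_0+1}\|$ is Gaussian with variance at least $\lmin(\Sigma_W)t_0$.
With conditional probability at least $e^{-c't_0}$ its modulus exceeds $c_6t_0/\nu$, and then $\SNR_{t_0+2}<\nu$.
Multiplying the three probabilities gives the lower bound.\hfill$\square$

\section{Proofs of Section~\ref{sec:global}}\label{app:global}

We use throughout that, almost surely, $\|W_t\|+\|\xi_t\|=O(\sqrt{\log t})$ and the averages of $\|W_t\|^2$ and $\|\xi_t\|^2$ converge.

\runin{Proof of Proposition~\ref{prop:ls}}
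The matrix $V_t$ may grow exponentially or faster.
We show that it is nevertheless within a factor $e^{O(\log^2t)}$ of one of $t^2+1$ deterministic matrices, and then apply Lemma~\ref{lem:self}.
We write $t^{O(1)}$ for a power of $t$ with a deterministic exponent, and set $\rho_t:=e^{-\log^2t}$.

\emph{Step 1: upper bounds.}
By the growth hypothesis and~\eqref{eq:plant}, almost surely for all large $t$,
\begin{equation}\label{eq:growth}
\|Z_t\|\le t^{O(1)}M_t,\qquad M_t\le M_{t+1}\le t^{O(1)}M_t.
\end{equation}
In particular, $M_t\le2^{t^2}$ for all large $t$.
Let $\cJ$ be the orthogonal projector onto the product of $\mathbb R^m$ and the reachable subspace of $(A,B)$.
The component of $X_t$ orthogonal to the reachable subspace obeys a linear recursion driven by the noise alone, and its matrix is Schur by stabilizability.
Hence $\|(I-\cJ)Z_t\|=O(\sqrt{\log t})$, and for all large $t$,
\begin{equation}\label{eq:Vup}
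V_t\preceq t^{O(1)}(M_t^2\cJ+I).
\end{equation}

\emph{Step 2: excitation of every direction.}
By~\eqref{eq:floor}, $(1+\|K_sX_s\|^2)/\lmin(\Psi_s)\le2t^{\bar\beta}$ for $s<t$.
By Lemma~\ref{lem:ball}, there is a constant $c_0$ such that, for fixed $v$ and $t>2t_0$, with probability at least $1-e^{-t/96}$,
\begin{equation}\label{eq:low1}
v^\top V_tv\ge c_0t^{1-\bar\beta}\|v\|^2.
\end{equation}

\emph{Step 3: excitation of the reachable directions at the scale $M_t$.}
Fix $v=[v_u;v_x]$, and let $b_0:=v_u$ and $b_i:=B^\top(A^\top)^{i-1}v_x$ for $1\le i\le n$.
The linear map $v\mapsto(b_0,\dots,b_n)$ has the same kernel as $\cJ$, so $\max_i\|b_i\|\ge c\|\cJ v\|$.
Choose an index $j$ that maximizes $\rho_t^j\|b_j\|$.
It is deterministic, and
\begin{equation}\label{eq:dom}
\|b_i\|\le\rho_t\|b_j\|\quad(i<j),\qquad\|b_j\|\ge c\rho_t^n\|\cJ v\|.
\end{equation}
Iterating~\eqref{eq:plant} gives $v^\top Z_{s+j}=Y_s+\sum_{i<j}b_i^\top U_{s+j-i}$, where
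\[
Y_s:=b_j^\top U_s+v_x^\top A^jX_s+\textstyle\sum_{i=1}^jv_x^\top A^{i-1}W_{s+j-i}.
\]
Given $\cF_s$, the variable $Y_s$ is Gaussian, and by~\eqref{eq:floor} its variance is at least $M_s^2\|b_j\|^2/t$ for $s<t$.
Hence
\[
\PP\big(|Y_s|<\rho_t^{1/2}M_s\|b_j\|\ \big|\ \cF_s\big)\le(t\rho_t)^{1/2}.
\]
Let $N:=(2n+3)d+2$, and consider, for large $t$, the times $s=t-l(n+1)$ with $1\le l\le N$.
Each $Y_s$ is $\cF_{s+n+1}$-measurable.
Outside an event of probability at most $(t\rho_t)^{N/2}$, one of these times therefore satisfies $|Y_s|\ge\rho_t^{1/2}M_s\|b_j\|$.

At this time, \eqref{eq:growth} bounds $M_t$ and the inputs $U_{s+1},\dots,U_{s+j}$ by $t^{O(1)}M_s$.
With~\eqref{eq:dom},
\[
|v^\top Z_{s+j}|\ge M_s\|b_j\|\big(\rho_t^{1/2}-\rho_tt^{O(1)}\big)\ge\rho_t^{n+1}M_t\|\cJ v\|,
\]
once $t$ exceeds a random time that does not depend on $v$.
Since $s+j<t$, this gives
\begin{equation}\label{eq:low2}
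v^\top V_tv\ge\rho_t^{2n+2}M_t^2\|\cJ v\|^2.
\end{equation}

\emph{Step 4: covering.}
For integers $0\le k\le t^2$, let
\[
\Gamma_{t,k}:=\tfrac12\big(\rho_t^{2n+2}4^k\cJ+c_0t^{1-\bar\beta}I\big),\qquad\varkappa_t:=\rho_t^{-(2n+3)}.
\]
The union over $k$ of the sets $\cV(\Gamma_{t,k},\varkappa_t)$ is deterministic and has at most $(t^2+1)5^d\rho_t^{-(n+3/2)d}$ elements.
The product of this number with $e^{-t/96}+(t\rho_t)^{N/2}$ is summable in $t$.
By the Borel--Cantelli lemma, almost surely for all large $t$, both~\eqref{eq:low1} and~\eqref{eq:low2} hold on this union.

Choose $k$ with $2^k\le M_t<2^{k+1}$.
Averaging~\eqref{eq:low1} and~\eqref{eq:low2} gives $v^\top V_tv\ge v^\top\Gamma_{t,k}v$ on $\cV(\Gamma_{t,k},\varkappa_t)$, and~\eqref{eq:Vup} gives $V_t\preceq\varkappa_t\Gamma_{t,k}$ for large $t$.
By Lemma~\ref{lem:net}, $V_t\succeq\Gamma_{t,k}/4\succeq c_0t^{1-\bar\beta}I/8$.
Enumerate the pairs $(t,k)$ lexicographically, so that $(t,k)$ has index $O(t^3)$.
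Lemma~\ref{lem:self} then gives $\lmin(V_t)\eps_t^2=O(\log^2t)$.\hfill$\square$

\runin{Proof of Theorem~\ref{thm:global}}
Let $\eta_t:=1/\log t$. Both $\eta_t$ and $\eta_t^2$ have decay exponent zero.
All statements below hold almost surely.

\emph{Step 1: the estimate converges.}
The matrix with rows $Z_i^\top V_t^{-1/2}$, $i<t$, has orthonormal columns, so $\eps_t^2\le\sum_{i<t}\|W_i\|^2/\lmin(V_{t_0})=O(t)$.
By construction, $\|\hat P_t\|\le(1+\eta_t)t$.
Hence $\|\hat G_t\|$ and $\|G_t\|$ are $O(t^2)$.
Proposition~\ref{prop:avg} gives $\Lambda[K_t]\preceq G_t[0]$, so $\|K_t\|=O(t)$.
It also gives $qI\preceq H_t/w_t\preceq\|G_t\|I$, so that for $t>t_0$,
\begin{equation}\label{eq:Psiup}
\|\Psi_t\|\le q^{-1}\max\big\{\psi_t,\ \|G_t\|\,t^{-\bar\beta}M_t^2\big\}.
\end{equation}
The choice of $\tau_t$ secures~\eqref{eq:floor}.
Proposition~\ref{prop:ls} therefore applies, and in particular $\eps_{t+1}=O(\eta_t^2)$.

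\emph{Step 2: the exact evaluation is eventually accepted.}
Both choices of $\hat P_t$ satisfy $\hat P_t\preceq(1+\eta_t)\Pi_t$.
For large $t$, Lemma~\ref{lem:step}(i) thus gives
\[
r_{t+1}^+\le(1-\kappa a_t/2)r_t^++O(a_t\eta_t),
\]
and $r_t^+=O(\eta_t)$ by Lemma~\ref{lem:scalar}.
By~\eqref{eq:three}, $\Pi_t$ is bounded, so $\tilde\Pi_t=\Pi_t$ for large $t$.
Now Lemma~\ref{lem:step}(ii) applies, and Lemma~\ref{lem:scalar} gives $r_t^-=O(\eta_t^2)$.
The upper and lower bounds on $\hat P_t$ yield $\|\hat P_t-P^\star\|=O(\eta_t)$, and so $\|\hat G_t-G^\star\|=O(\eta_t)$ by Lemma~\ref{lem:step}(iv).
Applying Lemma~\ref{lem:scalar} to $\|G_t-G^\star\|$ with $\chi=1$ gives $\|G_t-G^\star\|=O(\eta_t)$.
Consequently,
\[
y_t=O(\eta_t),\qquad\|\Delta_t\|=O(\eta_t),\qquad H_t/w_t\to S^\star.
\]
The estimated closed-loop matrix thus tends to the Schur matrix $A_{K^\star}$, so $\Pe_t$ exists for large $t$ and is bounded.
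By Lemma~\ref{lem:step}(iv), $\|\Pe_t-P^\star\|=O(\eta_t^2)$.
Together with $\Pi_t\succeq(1-r_t^-)P^\star$, this gives $\Pe_t\preceq(1+O(\eta_t^2))\Pi_t\preceq(1+\eta_t)\tilde\Pi_t$ for large $t$.
Hence $\hat P_t=\Pe_t$ from some time on.

\emph{Step 3: the state and the probing.}
In the norm $(x^\top P^\star x)^{1/2}$, the matrix $A_{K^\star}$ has norm at most $\sqrt{1-\kappa}$, because $\Lambda[K^\star]\succeq\kappa P^\star$.
From some time $t_1$ on, $A_{K_t}$ therefore has norm at most $1-\kappa/4$ in this norm, and also $\|\Delta_t\|\le1$ and $\|G_t\|\le2\|G^\star\|$.
The gains are sequentially stable from $t_1$ on, with the constant matrix $\cT_t=\|P^\star\|^{1/2}(P^\star)^{-1/2}$.
By~\eqref{eq:Psiup}, $\|\Omega_i\|\le c\|\xi_i\|(1+i^{-\bar\beta/2}M_i)$ for $i\ge t_1$.
The contraction then gives, for $t>t_1$,
\[
M_t\le cM_{t_1}+c\max_{t_1\le i<t}\big(\|W_i\|+\|\xi_i\|\big)+cM_t\sup_{i\ge t_1}\|\xi_i\|\,i^{-\bar\beta/2},
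\]
where $c$ does not depend on $t_1$.
After enlarging $t_1$, the last term is at most $M_t/2$, and so $M_t^2=O(\log t)$.
Since $\psi_t=t^{-\beta+o(1)}$ and $\bar\beta>\beta$, we get $\|H_t\|t^{-\bar\beta}M_t^2=o(w_t\psi_t)$.
Thus $\tau_t=2w_t\psi_t$ for large $t$, and $\Psi_t/\psi_t=w_tH_t^{-1}\to(S^\star)^{-1}$.
In particular, $\|\Omega_t\|\le c\|\xi_t\|$ for large $t$.
The contraction, Young's convolution inequality and the law of large numbers now give a deterministic $c_7$ with
\begin{equation}\label{eq:energy2}
\textstyle\sum_{i<t}\|Z_i\|^2\le c_7t\qquad\text{for all large }t.
\end{equation}
This proves (a) and (b).

\emph{Step 4: the rates.}
For large $t$ and $s\in[t/2,t)$ we have $\lmin(\Psi_s)\ge c'\psi_t$.
By~\eqref{eq:energy2}, all but $t/48$ of these indices satisfy $\|K_sX_s\|\le c$.
At each such index the right side of~\eqref{eq:ball} is at least $c'\psi_t\|v\|^2$, because $(\psi_t)$ is bounded.
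Hence there is a deterministic $c_8>0$ such that, for large $t$, the event of Lemma~\ref{lem:ball} implies $v^\top V_tv\ge v^\top\Gamma_tv$ with $\Gamma_t:=c_8t\psi_tI$.
The sets $\cV(\Gamma_t,t)$ have polynomial size, so by the Borel--Cantelli lemma this inequality holds on $\cV(\Gamma_t,t)$ for all large $t$.
Also $V_t\preceq c_7tI\preceq t\Gamma_t$ for large $t$.
Lemmas~\ref{lem:net} and~\ref{lem:self} give
\begin{equation}\label{eq:final}
\lmin(V_t)\ge c_8t\psi_t/4,\qquad\|\Xi_tV_t^{-1/2}\|^2=O(\log t),\qquad\|\Xi_t\|=O\big(\sqrt{t\log t}\big).
\end{equation}
This proves (d), and it gives $\eps_t=O(f_t)$ with $f_t:=(\log t/(t\psi_t))^{1/2}$.

The sequence $(f_t)$ has decay exponent $(1-\beta)/2\le\frac12$.
Since $y_t\to0$ and the evaluation is eventually exact, Lemma~\ref{lem:step}(iii) and~(iv) with~\eqref{eq:three} give, for large $t$,
\[
y_{t+1}\le(1-a_t)y_t+O\big(a_t(y_t^2+f_t)\big)\le\big(1-\tfrac34a_t\big)y_t+O(a_tf_t).
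\]
By Lemma~\ref{lem:scalar}, $\|\Delta_t\|\le y_t/q=O(f_t)$, and~\eqref{eq:gap} completes the proof of (c).\hfill$\square$

\runin{Proof of Corollary~\ref{cor:regret}}
All sums run over $t_0\le t<T$.
Let $\tilde U_t:=U_t-K^\star X_t=\Delta_tX_t+\Omega_t$.
Evaluating~\eqref{eq:ric} at $Z_t$ and using $X_{t+1}=\Theta Z_t+W_t$ gives the pathwise form of the cost split of~\cite[Proposition~5]{bhole}:
\begin{align*}
\mathcal R_T={}&\textstyle\sum_t\tilde U_t^\top S^\star\tilde U_t+X_{t_0}^\top P^\star X_{t_0}-X_T^\top P^\star X_T\\
&+2\Tr\big(\Theta^\top P^\star(\Xi_T-\Xi_{t_0})\big)+\textstyle\sum_t\big(W_t^\top P^\star W_t-C^\star\big).
\end{align*}
All terms after the first sum are $O(\sqrt{T\log T})$, by Theorem~\ref{thm:global}(b), \eqref{eq:final} and the law of the iterated logarithm.

By Theorem~\ref{thm:global}(b), $\Omega_t^\top S^\star\Omega_t=(1+o(1))\psi_t\|\xi_t\|^2$.
Since $\sum_t\psi_t\to\infty$ and $\psi_t/\sum_{i\le t}\psi_i=O(1/t)$, Kolmogorov's strong law gives $\sum_t\Omega_t^\top S^\star\Omega_t\sim m\sum_t\psi_t$.
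On each block $[2^k,2^{k+1})$, the sequence $f_t$ varies by a bounded factor, and the sum of $\|X_t\|^2$ is $O(2^k)$ by~\eqref{eq:energy2}.
Hence $\sum_t\|\Delta_tX_t\|^2=O(\sum_tf_t^2)$.
Finally, $\psi_t+f_t^2\ge2\sqrt{\log t/t}$, so $\sqrt{T\log T}=O(\sum_t(\psi_t+f_t^2))$.
This proves the first bound.

If $\beta<\frac12$, then $\sum_t\psi_t\sim T\psi_T/(1-\beta)=T^{1-\beta+o(1)}$ dominates both $\sum_tf_t^2=T^{\beta+o(1)}$ and $\sqrt{T\log T}$.
The cross term between $\Delta_tX_t$ and $\Omega_t$ is then negligible by the Cauchy--Schwarz inequality.
This gives the asymptotic equivalence, and with it the criterion for $\mathcal R_T=o(T)$.
If $\beta\ge\frac12$, then $\psi_t\to0$ and the first bound is $o(T)$.\hfill$\square$

\end{document}
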